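# Gradient-based Competitive Learning: Topology at Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

A competitive layer places prototypes by minimizing the quantization error and links the two winners of each input. The resulting graph is expected to reproduce the topology of the input manifold. Existing guarantees require well-placed or globally optimal prototypes, whereas gradient methods only seek local minima. This paper proves that local minimality is enough.

On a connected smooth domain of any dimension, every local minimum of the expected loss with $k$ valid prototypes covers the domain to within $Ck^{-\gamma}$. For large $k$, its unlabelled Hebbian graph yields the homology of the domain, by a rule which depends only on the dimension. The same holds for curves and surfaces which give no mass to hyperplanes. On an arbitrary compact manifold, the topological conclusion holds at every local minimum below a fixed loss level. If the manifold has no boundary, the graph determines it up to homeomorphism. The results apply to both the vanilla and the dual layer. The main tool is a monotonicity formula for centroidal Voronoi tessellations.

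## 1 Topology as a learning problem

Vector quantization summarizes a distribution by finitely many prototypes. Competitive Hebbian learning adds an edge between the two prototypes closest to each input. Martinetz and Schulten [1] related this graph to the Delaunay triangulation and showed that it preserves neighbourhoods under a density condition on the prototypes. Cirrincione, Barbiero, Ciravegna and Randazzo [2, 3] proposed training the prototypes by gradient descent, either as the weights of a vanilla competitive layer (VCL) or as the outputs of a dual competitive layer (DCL). Their analysis holds the Voronoi sets fixed. It leaves open whether the configurations reached by training have the right topology.

Computational topology has studied the graph when the prototypes are given. Witness complexes [4] behave well on densely sampled curves and surfaces [5], but may have the wrong topology from dimension three on [6]. Chazal and Oudot [7] recover homology in every dimension from two nested complexes, built from distances at a suitable scale. Their use of a nested pair is adopted here.

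Quantization theory supplies well-placed prototypes, but at a global optimum. Global minimizers are uniformly separated and uniformly dense [8, 9, 10]. The proofs move a prototype from a crowded region to a distant empty one. A local minimum offers no such comparison, so it could conceivably keep almost all its prototypes in one corner. This matters when all prototypes start near the origin, as they do for the VCL in [2].

To our knowledge, no earlier result gives a topological guarantee for all local minima. The one below uses only infinitesimal motions of one prototype at a time. As in the theoretical analysis of [2], the loss is the expected quantization error, without the edge penalty.

## 2 Stable competitive learning

### 2.1 Base and dual layers

Let $M\subset\mathbb R^d$ be a compact smooth submanifold of dimension $m\ge1$, possibly with boundary and possibly disconnected. The input law is $\mu=f\,\mathrm{vol}$, where $f>0$ is Lipschitz on $M$. For prototypes $Y=(y_1,\dots,y_k)$, set
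$$q(x)=\min_j|x-y_j|^2,\qquad Q(Y)=\int q\,d\mu,\qquad \rho(Y)=\max_M\sqrt q .$$
The cell of $y_j$ is $V_j=\{x\in M:|x-y_j|^2=q(x)\}$. Its *size* is $r_j=\mathrm{vol}(V_j)^{1/m}$.

A configuration is *stable* if, for every $j$ and $v\in\mathbb R^d$,
$$Q(y_1,\dots,y_j+tv,\dots,y_k)\ge Q(Y)-o(t^2)\qquad(t\to0).$$
Every local minimum of the VCL is stable. The DCL writes $y_j=X\Omega_j$ for a data matrix $X$. Assume that the columns of $X$ span the linear hull of $M$, taken as the ambient space. Then $\Omega\mapsto Y$ is an open map, so local minima of the DCL are stable too.

A prototype is *valid* if $\mu(V_j)>0$. Deleting repeated and invalid prototypes leaves $Q$ unchanged and cannot decrease the perturbed losses, so it preserves stability. **From now on, the prototypes of a stable configuration are distinct and valid, and $k$ is their number.**

The *Hebbian graph* $G$ joins $i$ and $j$ when a set of inputs of positive measure has $y_i,y_j$ as its two closest prototypes. Let $R_a(G)$ be the simplicial complex whose simplices are the vertex sets of graph diameter at most $a$. It depends only on the abstract graph.

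### 2.2 Topology theory for single-layer networks

**Theorem 2.1 (Local minima learn the topology).** *For every $m$ there are integers $a\le b$ and $\Delta$ with the following property. Every input law $\mu$ of dimension $m$ has a level $Q_0(\mu)>0$ such that, for every stable $Y$ with $Q(Y)\le Q_0(\mu)$:*

1. *All degrees in $G$ are at most $\Delta$.*
2. *With any coefficients,*
$$\operatorname{im}\big[H_*(R_a(G))\to H_*(R_b(G))\big]\cong H_*(M).$$
3. *Suppose $Y'$ is stable for a law $\mu'$ on an $m$-manifold $M'$, has loss at most $Q_0(\mu')$, and has a Hebbian graph isomorphic to $G$. Then $M$ and $M'$ are homotopy equivalent. If they have no boundary, they are homeomorphic.*

In particular, $G$ has as many components as there are clusters, that is, components of $M$.

**Theorem 2.2 (Local minima cover the input).** *Let $M$ be connected. There are $C,\gamma>0$, depending only on $\mu$, such that every stable $Y$ satisfies*
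$$\rho(Y)\le Ck^{-\gamma}$$
*in each of the following cases:*

* **(A)** *$Q(Y)\le Q_0(\mu)$;*
* **(B)** *$m=d$, so that $M$ is a smooth domain;*
* **(C)** *$m\le2$ and every hyperplane has $\mu$-measure zero.*

Case (C) includes every connected real-analytic curve or surface, viewed in its affine hull. Since $Q\le\rho^2$, the two theorems combine as follows.

**Corollary 2.3 (No topologically spurious local minima).** *Let $M$ be connected and assume (B) or (C). There is $k_0(\mu)$ such that the conclusions of Theorem 2.1 hold at every local minimum of either layer with at least $k_0$ valid prototypes.*

The Appendix relates stability to training from a random initialization.

### 2.3 The role of stability

Stationarity is not enough. For the uniform law on a disc, the centroids of $k$ equal sectors form a critical point of $Q$. It is attracting if the Voronoi sets are held fixed. Yet $\rho$ does not tend to zero and $G$ is a $k$-cycle, so for large $k$ the rule of Theorem 2.1 reports a hole which does not exist. The motion of the Voronoi boundaries must therefore enter the analysis.

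## 3 Theoretical analysis

Constants $C,c$ depend on $\mu$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m$ and on any subscripts. None depends on $Y$. We may assume $k\ge2$.

The following standard facts are used throughout. The nearest-point projection $\pi$ is defined and continuous near $M$. Small balls meet $M$ in connected sets. For $x,x'\in M$ and $0\le t\le1$,
$$\operatorname{dist}\big((1-t)x+tx',M\big)\le Ct|x-x'|^2. \tag{1}$$
Finally, $Q\ge c\rho^{m+2}$. Hence (A) may be read as $\rho\le\rho_0$, where $\rho_0(\mu)$ will be decreased finitely many times.

### 3.1 The second variation

Let $P_j$ be the perimeter measure of $V_j$ in the interior of $M$. The next lemma is a weak form of the Hessian formula of Pollard [11] which needs no transversality. For a related bound at global minima, see [12].

**Lemma 3.1 (Stability inequality).** *In a stable configuration, distinct cells meet in null sets and $y_j$ is the $\mu$-centroid of $V_j$. Moreover,*
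$$\int \big(v\cdot(x-y_j)\big)^2\,\eta f\,dP_j\le|v|^2\mu(V_j) \tag{2}$$
*for every continuous $\eta\ge0$ such that $\eta\,|y_i-y_j|\le1$ on $V_i\cap V_j$ for all $i\ne j$.*

*Proof.* Put $y_j=0$ and $\psi(x)=\min_{i\ne j}(|y_i|^2-2x\cdot y_i)$, so that $V_j=\{\psi\ge0\}$. Moving $y_j$ to $tv$ changes the loss by
$$Q(t)-Q(0)=\int\big[\min(t^2-2tv\cdot x,\psi)-\min(0,\psi)\big]d\mu .$$
This is at most $\int_W(t^2-2tv\cdot x)\,d\mu$ for every Borel set $W$ between $\{\psi>0\}$ and $V_j$. Stability forces $\int_Wx\,d\mu=0$ for all such $W$. This gives the centroid property. It also shows that every Borel subset of $\{\psi=0\}$ has zero first moment, so $\{\psi=0\}$ is null.

The identity $\min(z,u)+\min(-z,u)=2\min(0,u)-(|z|-|u|)_+$ gives, for $t>0$,
$$Q(t)+Q(-t)-2Q(0)\le2t^2\mu(V_j)-J_t,\qquad J_t=\int\big(2t|v\cdot x|-|\psi-t^2|\big)_+d\mu .$$
By scaling, assume that the constraints on $\eta$ are strict. Then $\eta|\nabla\psi|\le2$ almost everywhere near $\{\psi=0\}$. For small $t$, the coarea formula yields
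$$J_t\ge\frac{t^2}2\int_{\mathbb R}dz\int_{\{\psi=t^2+tz\}}\big(2|v\cdot x|-|z|\big)_+\eta f\,d\mathcal H^{m-1}.$$
For each $z$, the sets $\{\psi>t^2+tz\}$ converge in measure to $V_j$. Lower semicontinuity of weighted perimeter and Fatou's lemma give
$$\liminf_{t\to0} t^{-2}J_t\ge2\int(v\cdot x)^2\eta f\,dP_j .$$
Stability now gives (2). ∎

On $V_i\cap V_j$ we have $|y_i-y_j|\le2|x-y_j|$, so $\eta$ may equal $1/(2|x-y_j|)$ there. Summing (2) over an orthonormal basis gives $\int|x-y_j|\,dP_j\le Cr_j^m$. The Sobolev inequality for functions of bounded variation on $M$ then gives
$$\big\|\,|x-y_j|\,1_{V_j}\big\|_{L^{m/(m-1)}}\le Cr_j^m, \tag{3}$$
with the $L^\infty$ norm when $m=1$.

### 3.2 The Voronoi set geometry

A cell need not be convex or connected, and it may have pieces far from its prototype. The part near the prototype is nevertheless well shaped.

**Lemma 3.2 (Shape of small cells).** *There are $L=L(m)\ge4$ and $\sigma,\kappa>0$, depending on $\mu$, such that the following holds for all sufficiently small $r_j$, uniformly over stable configurations. Write $U_j=V_j\cap B(y_j,\sigma)$.*

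* *(a) $U_j\subset B(y_j,Lr_j)$.*
* *(b) $\operatorname{dist}(y_j,M)=o(r_j)$. The ball $B(y_j,r_j/L)$ misses $\partial M$, and $V_j$ covers its intersection with $M$ up to volume $o(r_j^m)$.*
* *(c) Suppose $\operatorname{dist}(y_j,\partial M)\ge Lr_j$, and let $\theta$ be a unit vector within $\kappa$ of the tangent space at $\pi(y_j)$. Then some $e=y_l-y_j\neq0$ satisfies $|e|\le Lr_j$ and $\theta\cdot e\ge\kappa|e|$.*

*Proof.* Take any sequence of cells with $r_j\to0$. Translate and dilate so that $y_j=0$ and $r_j=1$, and pass to subsequences as needed.

By (3), the cells have uniformly integrable first moments. The rescaled manifolds converge locally smoothly to an $m$-plane or half-plane $\mathbb H$. The perimeters are locally bounded away from $0$, so the cells converge in measure to a set $U\subset\mathbb H$ of volume one and centroid $0$. In particular, the plane of $\mathbb H$ passes through $0$. Identify it with $\mathbb R^m$.

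For $\varepsilon=1,\frac12,\frac13,\dots$, consider
$$x\mapsto\max\Big(0,\ \max_{|y_l|\ge\varepsilon}\frac{2x\cdot y_l}{|y_l|^2}\Big).$$
These functions are convex, positively homogeneous and $2/\varepsilon$-Lipschitz. Along a diagonal subsequence they converge locally uniformly to functions $g_\varepsilon$. Up to a null set, $U$ lies in the convex set
$$K=\{u\in\mathbb H:g_\varepsilon(u)\le1\text{ for all }\varepsilon\}.$$

In the interior of $K$, homogeneity gives $g_\varepsilon<1$. Near a compact subset of that interior, all ties therefore eventually involve prototypes with $|y_l|<\varepsilon$. Apply (2) with $\eta$ equal to a cutoff divided by $\varepsilon$. Pass to the limit, and then let $\varepsilon\to0$. This shows that $U$ has no perimeter in $\operatorname{int}K\setminus\{0\}$. That set is connected if $m\ge2$. If $m=1$, the centroid condition forces $U$ to occupy both sides of $0$. Hence $U=K$ up to a null set.

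Next use (2) with $\eta=1/(2|x|)$ and sum over a basis of $\mathbb R^m$. In the limit, $\int|u|\,dP_K\le2m$, where perimeter is relative to $\mathbb H$. The Sobolev inequality in $\mathbb H$ gives $\int_K|u|\lesssim1$.

Let $z\in K$ have maximal norm. The set $(2z+K)/3\subset K$ has volume $3^{-m}$ and lies at distance at least $|z|/3$ from $0$. Thus $|z|\lesssim1$. Since $K$ has volume one, all its widths are $\gtrsim1$. The centroid lies at least $1/(m+1)$ of the corresponding width from each supporting hyperplane. So, for some $L=L(m)$ and with balls taken in $\mathbb R^m$,
$$B(0,4/L)\subset K\subset B(0,L/4). \tag{4}$$
This proves (b).

If (a) failed for every $\sigma$, the sequence could be chosen with points $x\in V_j$ of rescaled norm at least $L$ and original norm tending to zero. Then $x/|x|\to\theta\in\mathbb R^m$. Homogeneity gives $g_\varepsilon(L\theta)\le1$, and (1) gives $L\theta\in\mathbb H$. This contradicts (4).

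If (c) failed for every $\kappa$, choose the sequence with $\kappa\to0$. The offending directions converge to some $\theta\in\mathbb R^m$, and $\frac L2\theta\in\mathbb H\setminus K$. Hence $g_\varepsilon(\frac L2\theta)>1$ for some $\varepsilon$. Eventually there is $y_l$ with $|y_l|\ge\varepsilon$ and $L\,\theta\cdot y_l>|y_l|^2$. Then $|y_l|<L$ and $\theta\cdot y_l\ge(\varepsilon/L)|y_l|$, a contradiction. ∎

For the rest of Section 3, assume (A), (B) or (C). Connectedness is not needed until Section 3.4.

**Lemma 3.3 (Separation).** *There is $s_1>0$ such that $0<|y_i-y_j|\le s_1$ implies $r_j\le L|y_i-y_j|$.*

*Proof.* Otherwise there is a sequence of counterexamples with $|y_i-y_j|\to0$, and with $\rho\to0$ in case (A). We may assume $r_i\le r_j$.

First, any prototype whose distance $\varepsilon$ to another prototype tends to zero has size tending to zero. In case (A) this is immediate. In the other cases, its cell lies in a half-space whose boundary is at distance $\varepsilon/2$ from the centroid. The mean distance of the cell to the parallel hyperplane through the centroid is therefore at most $\varepsilon$. So half of its mass lies in a slab of width $4\varepsilon$. Since hyperplanes are null, compactness shows that the masses of such slabs tend uniformly to zero.

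Thus Lemma 3.2 applies to all prototypes used below. Rescale at $y_j$ as in its proof. Every limit $y^*$ of prototypes satisfies
$$2u\cdot y^*\le|y^*|^2\qquad(u\in K). \tag{5}$$
By (b), the limit of $y_i$ lies in $\mathbb R^m$, and its norm is at most $1/L$. By (4) and (5), it is $0$. Also $r_i\to0$ in rescaled units, since otherwise (b) would make $V_i$ and $V_j$ overlap in positive volume.

Fix a unit vector $\theta\in\mathbb R^m$. Starting from $j_0=i$, apply (c) repeatedly to obtain prototypes $j_n$ and steps $e_n=y_{j_{n+1}}-y_{j_n}$ with
$$|e_n|\le Lr_{j_n},\qquad\theta\cdot e_n\ge\kappa|e_n|.$$
By (b), the cell of $l=j_{n+1}$ contains a point $y_l-r_l\theta/(2L)+o(r_l)$. This point is no closer to $y_{j_n}$ than to $y_l$, so $r_{j_{n+1}}\le C|e_n|$.

Put $t_n=\theta\cdot(y_{j_n}-y_i)$. These numbers strictly increase, $t_1=o(1)$, and for $n\ge1$,
$$|y_{j_n}-y_i|+r_{j_n}\le Ct_n,\qquad t_{n+1}\le Ct_n .$$
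Fix a small $\tau>0$. While $t_n\le\tau$, the hypotheses of (c) hold, because $\partial M$ misses $B(0,1/L)$. There are finitely many prototypes, so some $n$ has $\tau<t_n\le C\tau$. These prototypes have a limit $y^*$ with $\theta\cdot y^*\ge\tau$ and $|y^*|\le C\tau$. Taking $u=\theta/L$ in (5) gives $2\tau/L\le C\tau^2$, which is false for small $\tau$. ∎

Consequently, every small cell contains $M\cap B(y_j,r_j/(2L))$. Let $n_j=\mu(V_j\setminus U_j)$ be its *far mass*. This vanishes in case (A), once $\rho_0<\sigma$. By (3) it also vanishes if $m=1$, and for $m\ge2$,
$$n_j\le Cr_j^{\,m+1+1/(m-1)}. \tag{6}$$
In cases (A) and (C), therefore, $n_j\le Cr_j^{m+2}$. The normal component of the centroid equation then gives
$$\operatorname{dist}(y_j,M)\le Cr_j^2. \tag{7}$$
In case (B), (7) holds because $y_j\in M$ by (b).

### 3.3 A monotonicity formula

Lemma 3.3 still allows sizes to grow in proportion to the distance from a point. Arbitrarily many prototypes could then accumulate there. This is excluded by testing the centroid equations against a weighted radial field, in the manner of the monotonicity formulas for minimal surfaces.

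Place one prototype at the origin, with index $0$ and size $r$. A small $\delta=\delta(m)$ will be chosen first, and then a small $s=s(\mu)$. Assume $r^2\le\delta s^2$. Rescale $f$ so that it lies in $[\frac12,2]$ near the origin. Define
$$D_j=|y_j|,\qquad\phi(x)=|x|^2-q(x)=\max_j\,(2x\cdot y_j-D_j^2)\ge0 .$$
On $V_j$ we have $\phi-D_j^2=2y_j\cdot(x-y_j)$, which has mean zero.

**Comparison with the distance.** Work in a fixed small patch $\{x\in M:|x|\le c\}$. A point of $V_0$ in the patch has $|x|\le Lr$. If $x\in V_j$ with $j\ne0$, then $|x-y_j|\le|x|$ and $D_j\le2|x|$. Lemmas 3.2 and 3.3 give
$$r,\,r_j\le LD_j,\qquad x\in U_j,\qquad|x|\asymp D_j .$$
Suppose $|x|\ge4Lr$. By (1) and (7), some $x'\in M$ lies within $C|x|^2$ of $x/2$. Its winner $y$ is nonzero, with $|y|\asymp|x|$ and $2x'\cdot y\ge|y|^2$. Hence
$$\phi(x)\ge2x\cdot y-|y|^2\ge|y|^2-C|x|^3 .$$
It follows that, throughout the patch,
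$$\phi+r^2\asymp|x|^2+r^2. \tag{8}$$

**The identity.** Let $2\nu=m+2-\delta$ and set
$$w(t)=(t+r^2)^{-\nu}\Big(1-\frac t{2s^2}\Big)_+^2,\qquad F(x)=\int_{\phi(x)}^{|x|^2}w(t)\,dt\ge0 .$$
The weight $w$ is $C^1$, convex and nonincreasing, and $(t+r^2)|w'|\ge\nu w$. By (8), the part of the patch where $\phi\le2s^2$ has $|x|\lesssim s$. Extend $F$ by zero outside the patch. All sums below run over the cells meeting that part.

Let $N$ be a fixed smooth tangent field on $M$ which equals the outward unit conormal on $\partial M$. With $x^\top$ the tangential part of $x$, put
$$\xi=x^\top+C_1(|x|^2+r^2)N,\qquad\zeta=\xi-x .$$
By (7) and smoothness, $x\cdot N\ge-C(|x|^2+r^2)$ on $\partial M$. Choose $C_1$ so that $\xi\cdot N\ge|x|^2$ there. On the relevant cells,
$$|\zeta|\le C(|x|^2+r^2),\qquad|\nabla\zeta|\le Cs,\qquad\operatorname{div}(f\xi)\le(m+Cs)f .$$

Almost everywhere on $U_j$,
$$\xi\cdot\nabla F=2w(|x|^2)\,\xi\cdot x-2w(\phi)\,\xi\cdot y_j .$$
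Substitute $\xi=x+\zeta$ and $2x\cdot y_j=2\phi-2y_j\cdot(x-y_j)$. The divergence theorem for $fF\xi$ gives
$$0\le\mathcal B:=\int_{\partial M}fF\,\xi\cdot N\le\int I\,d\mu+\sum_jT_j, \tag{9}$$
where $I$ is integrated over the patch and
$$I=\int_\phi^{|x|^2}\big[(m+2+Cs)w(t)+2(t+\zeta\cdot x)w'(t)\big]dt,$$
$$T_j=2\int_{U_j}w(\phi)\,(y_j+\zeta)\cdot(x-y_j)\,d\mu .$$

By (8), $|\zeta\cdot x|\le Cs(t+r^2)$ on the range of integration. For $t\ge r^2/\delta$, the integrand of $I$ is therefore at most
$$\big(m+2+Cs-2\nu(1-\delta-Cs)\big)w\le(m+4)\delta\,w .$$
For $t<r^2/\delta$ it is $\lesssim r^{-2\nu}$, and such $t$ occur only where $|x|^2\lesssim r^2/\delta$. The range of integration has length $q\lesssim r_j^2$. Cell $0$ contributes $O(r^{m+2-2\nu})=O(r^\delta)$. Hence
$$\int I\,d\mu+T_0\le O_\delta(r^\delta)+O(\delta)\sum_{j\ne0}r_j^2\int_{U_j}w(\phi)\,d\mu . \tag{10}$$

**The gain in each cell.** For $j\ne0$, put $w_j=w(D_j^2)$ and
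$$\mathcal E_j=\int_{U_j}\big(w_j-w(\phi)\big)(\phi-D_j^2)\,d\mu .$$
The integrand is nonnegative because $w$ is nonincreasing.

By (7), the component of the vector $y_j$ normal to $M$ at $\pi(y_j)$ is at most $CD_j^2$. Since $U_j$ contains $M\cap B(y_j,r_j/(2L))$, a fraction $\gtrsim1$ of it satisfies $\phi\le D_j^2-h$, for some $h\asymp D_jr_j$. Thus
$$\mathcal E_j\gtrsim h\,r_j^m\,\big(w(D_j^2-h)-w_j\big).$$
By convexity, the last factor is at least $h|w'(D_j^2)|$. It also bounds $|w(t)-w_j|$ whenever $|t-D_j^2|\le h$. Where $|\phi-D_j^2|>h$, the integrand of $\mathcal E_j$ is at least $h|w(\phi)-w_j|$. Therefore
$$\mathcal E_j\gtrsim D_jr_j\int_{U_j}|w(\phi)-w_j|\,d\mu,\qquad
\mathcal E_j\gtrsim D_j^2|w'(D_j^2)|\,r_j^{m+2}\gtrsim w_jr_j^{m+2}. \tag{11}$$
In particular, the $j$-th summand in (10) is $\lesssim\mathcal E_j$.

Let $\zeta_j$ be the value of $\zeta$ at a point of $U_j$. The centroid equation gives
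$$T_j=-\mathcal E_j+2\int_{U_j}\big(w(\phi)\zeta-w_j\zeta_j\big)\cdot(x-y_j)\,d\mu-2w_j\int_{V_j\setminus U_j}(y_j+\zeta_j)\cdot(x-y_j)\,d\mu .$$
By (11), the middle term is at most
$$CD_j^2r_j\int_{U_j}|w(\phi)-w_j|\,d\mu+Cs\,w_jr_j^{m+2}\le Cs\,\mathcal E_j .$$
For the last term, note that $2y_j\cdot(x-y_j)=\phi-D_j^2\ge-D_j^2$ even at distant points of $V_j$, and that $|\zeta_j|\le CD_j^2$. Hence
$$T_j\le-(1-Cs)\,\mathcal E_j+Cw_jD_j^2\,n_j . \tag{12}$$

**The far mass.** In cases (A) and (C) we have $n_j\le Cr_j^{m+2}$, so the last term of (12) is at most $Cs^2\mathcal E_j$.

There remains case (B) with $m\ge3$ and $n_j>0$. The Voronoi polyhedron of $y_j$ in $\mathbb R^m$ contains $B(y_j,r_j/(2L))$ and a point at distance at least $\sigma$. Its interior therefore contains a cylinder of radius $r_j/(4L)$ and length $2Lr_j$ whose base is centred at $y_j$.

By (a) and (b), every axial segment of this cylinder crosses $\partial M$ at a distance from $y_j$ between $r_j/L$ and $Lr_j$. The crossing points have area $\gtrsim r_j^{m-1}$, and on them $F\gtrsim r_j^2\,w((D_j+Lr_j)^2)$. Call their contribution to $\mathcal B$ by the name $\mathcal B_j$. These sets are disjoint, so $\sum\mathcal B_j\le\mathcal B$. Convexity of $w$ and (11) give
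$$w_jD_j^2r_j^{m+1}\lesssim\mathcal B_j+D_j^3|w'(D_j^2)|\,r_j^{m+2}\lesssim\mathcal B_j+\mathcal E_j .$$
By (6), the last term of (12) is at most $Cs^{1/(m-1)}(\mathcal B_j+\mathcal E_j)$.

**Summation.** Insert (10) and (12) into (9). Choosing $\delta$ and then $s$ small absorbs all error terms and leaves
$$\mathcal B+\sum_{j\neq0}\mathcal E_j\lesssim r^\delta .$$
If $0<D_j\le s$, then $w_j\gtrsim D_j^{-2\nu}$, so (11) yields $r_j^{m+2}\lesssim r^\delta D_j^{m+2-\delta}$. By Lemma 3.3, the assumption $r^2\le\delta s^2$ holds whenever another prototype lies within $s_2=\sqrt\delta\,s/L$ of the origin. With $\beta=\delta/(m+2)$, the computation establishes the next result.

**Theorem 3.4 (Slow variation of the cell sizes).** *There are $\beta(m)\in(0,1)$ and $s_2(\mu)>0$ such that, under (A), (B) or (C), every stable configuration satisfies*
$$r_j\lesssim r_i^{\,\beta}\,|y_i-y_j|^{1-\beta}\qquad\text{whenever }0<|y_i-y_j|\le s_2 .$$

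### 3.4 Propagation over the manifold

*Proof of Theorem 2.2.* Put $e(x)=\min_j(|x-y_j|+r_j)$, so that $\sqrt q\le e$. Fix $s_3<\min(s_2,\sigma)/4$.

Suppose $e(x)$ is small, with the minimum attained at $i$, and let $x'\in M$ satisfy $|x-x'|\le s_3$. A winner $y_j$ of $x'$ has $|x'-y_j|\le2s_3$ and $|y_i-y_j|\le4s_3$. Either $j=i$ or Theorem 3.4 applies, so $r_j\le Ce(x)^\beta$. Lemma 3.2(a) gives $|x'-y_j|\le Lr_j$. Therefore
$$e(x')\le Ce(x)^\beta .$$

The smallest cell has size at most $Ck^{-1/m}$, so for large $k$ some point has $e\le Ck^{-1/m}$. Since $M$ is compact and connected, it can be joined to any other point by at most $n_0(\mu)$ steps of length at most $s_3$. Iterating gives $\rho\le Ck^{-\gamma}$ with $\gamma=\beta^{n_0}/m$. Bounded values of $k$ are covered by enlarging $C$. ∎

### 3.5 The Hebbian graph

Assume (A). All cells are then small, and $V_j=U_j$.

**Lemma 3.5 (Graph balls and input balls).** *Fix $T\ge1$. If $\rho_0$ is small enough, then:*

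* *(i) if $i$ and $j$ are at graph distance at most $T$, then $|y_i-y_j|+r_j=O_T(r_i)$;*
* *(ii) only $O_T(1)$ cells meet $B(y_i,Tr_i)$, and they are at graph distance $O_T(1)$ from $i$.*

*Proof.* If $|y_i-y_j|=O_T(r_i)$, then $r_j\asymp_Tr_i$. The upper bound is Lemma 3.3, and the lower bound is Theorem 3.4 with $i$ and $j$ exchanged.

A point of $M$ at distance $2Lr_i$ from $y_i$ is not in $V_i$, so some other prototype lies within $4Lr_i$ of $y_i$. Hence the second winner of any input in $V_i$ lies within $6Lr_i$ of $y_i$. Adjacent vertices thus have comparable sizes, and iteration proves (i).

If $V_j$ meets $B(y_i,Tr_i)$, then $|y_i-y_j|\le2Tr_i$. All such cells have volume $\gtrsim_Tr_i^m$ and lie in an open ball $B'=B(y_i,T'r_i)$ with $T'=O_T(1)$. This bounds their number. In the same way it bounds the number of cells meeting $B'$.

Suppose three cells meet at $x$, at distance $R$ from their prototypes. These prototypes lie on a sphere of radius $R$ and are pairwise $\gtrsim R$ apart, so their triangle has area $\gtrsim R^2$. By (7), they lie within $CR^2$ of the tangent plane at $x$. The tangential gradients of the two tie equations are therefore independent. So triple ties form a closed set locally contained in finitely many submanifolds of codimension two. For $m=1$ there are none.

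Removing $\partial M$ and the triple ties from $M\cap B'$ leaves a connected set. The cells cover it by relatively closed sets, so the intersection graph of this cover is connected. Where exactly two cells meet, their prototypes are the two winners on a neighbourhood. Every edge of the intersection graph is thus a Hebbian edge. Since it has $O_T(1)$ vertices, (ii) follows. ∎

The last step uses the following result. A similar use of controlled topology appears in the finiteness theorems of Grove, Petersen and Wu [13].

**Approximation theorem.** *For every closed $m$-manifold $M$ with a metric there is $\varepsilon>0$ with this property. Let $M'$ be a closed $m$-manifold, and let $h:M'\to M$ and $g:M\to M'$ be continuous. Suppose $hg\simeq\mathrm{id}$ by a homotopy whose tracks have diameter below $\varepsilon$, and $gh\simeq\mathrm{id}$ by a homotopy whose tracks have $h$-images of diameter below $\varepsilon$. Then $M'$ is homeomorphic to $M$.*

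This is due to Chapman and Ferry [14] for $m\ge5$. See [15] for $m=4$, and [16] together with the Poincaré theorem for $m=3$. For $m\le2$ it follows from the classification of curves and surfaces.

*Proof of Theorem 2.1.* The degree bound follows from Lemma 3.5.

By (ii), choose $a=a(m)$ so that intersecting cells are at graph distance at most $a$. Enlarge the cells to open sets, by less than $\min_jr_j$, without creating new intersections. A subordinate partition of unity defines a map $\alpha:M\to R_a(G)$.

For any fixed $b\ge a$, define $\omega:R_b(G)\to M$ in barycentric coordinates by
$$\omega\big((t_j)\big)=\pi\Big(\sum_jt_jy_j\Big).$$
By (i), this is well defined for small $\rho_0$. It sends a simplex containing $i$ into $B(y_i,O_b(r_i))$.

For $x\in V_i$, both $x$ and $\omega\alpha(x)$ lie in $B(y_i,O(r_i))$. Projecting the segment between them gives a homotopy $\omega\alpha\simeq\mathrm{id}_M$ whose track stays in a ball of the same form.

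Let $\tau$ be a simplex of $R_a(G)$ containing $i$. Then $\omega(\tau)\subset B(y_i,O_a(r_i))$. By (ii), all vertices used by $\alpha\omega(\tau)$ lie at bounded graph distance from $i$. Choose $b=b(m)$ so that $\tau$ and $\alpha\omega(\tau)$ always lie in one simplex of $R_b(G)$. For the inclusion $\iota:R_a(G)\to R_b(G)$, linear interpolation gives
$$\iota\simeq(\iota\alpha)(\omega\iota).$$
Since $\omega\iota\alpha\simeq\mathrm{id}$, the map $\omega\iota$ is surjective on homology and $\iota\alpha$ is injective. This proves part 2.

For part 3, identify the two graphs. Let $\alpha',\omega'$ be the corresponding maps for $M'$, which use the same $a$ and $b$. Put $h=\omega\alpha'$ and $g=\omega'\alpha$. The homotopies above give
$$hg\simeq\omega\alpha\simeq\mathrm{id}_M,\qquad gh\simeq\omega'\alpha'\simeq\mathrm{id}_{M'} .$$
In the first, the track of a point of $V_i$ stays in $B(y_i,O(r_i))$. In the second, the track of a point of $V_i'$ stays in $B(y_i',O(r_i'))$. By (ii) in $M'$, the map $\alpha'$ uses on that ball only vertices at bounded graph distance from $i$. By (i) in $M$, the $h$-image of the ball lies in $B(y_i,O(r_i))$.

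Since $r_i\lesssim\rho$, both homotopies have size $O(\rho)$ when measured in $M$. For closed manifolds and small $\rho_0$, the approximation theorem applies. ∎

## 4 Conclusion

Stability under the motion of single prototypes forces small cells to be round. The centroid equations then force their sizes to vary slowly. On a connected domain, one small cell therefore makes every cell small, and the Hebbian graph records the topology without coordinates or a scale parameter. Both the vanilla and the dual layer have this property, and neither needs an edge penalty to keep the degrees bounded.

The results have limits. They concern the expected loss, they count only valid prototypes, and their constants are not explicit. Outside cases (B) and (C), the assumption $Q\le Q_0$ has not been removed. For $3\le m<d$, the obstacle is the far-mass term in (12).

## Appendix: Random initialization

**Proposition A.1 (Limits of training).** *Let $m=d\ge2$, and suppose that $\partial M$ meets every hyperplane in a set of zero area. Train by gradient descent on $Q$ with a constant rate $0<\epsilon<1/2$ for the VCL, or $0<\epsilon<1/(2\|X\|^2)$ for the DCL. Let the initial weights have any density. Almost surely, if the prototypes converge to distinct points, the limit is stable.*

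*Proof.* The argument follows [17]. In the variables $(XX^T)^{-1/2}y_j$, the dual iteration is ordinary gradient descent. Since $|Y|^2-Q(Y)$ is convex, the update map of either layer is the gradient of a strongly convex function. Its inverse is Lipschitz, so preimages of null sets are null. In particular, the iterates almost surely have distinct prototypes.

At distinct prototypes, the Hessian of $Q$ is given by cell masses and integrals over Voronoi faces [11]. The hypothesis on $\partial M$ and bounded convergence extend this formula from continuous densities to $f1_M$, and show that it is continuous in $Y$. Hence $Q$ is $C^2$ there.

A limit which is not stable is thus a critical point with a negative Hessian eigenvalue. By the centre-stable manifold theorem, the orbits remaining in a small neighbourhood of it start in a null set. Countably many such neighbourhoods cover all these critical points, and the iterated preimages of the corresponding null sets are null. ∎
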